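# Overlapping Group Fairness in Non-monotone Submodular Maximization: The Optimal Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many selection tasks maximize a submodular utility while giving each demographic group a share proportional to its size. Items usually have several sensitive attributes, so the groups overlap. We determine the approximability of this problem for non-monotone utilities. If every group must be selected at rate $\alpha$, the optimal ratio in the value oracle model is
$$\tfrac14+\tfrac12\sqrt{\alpha(1-\alpha)}.$$
For any fixed number of groups, we come within $\epsilon$ of this ratio in polynomial time and meet every quota exactly. Exceeding it takes exponentially many queries, even with two groups. The result comes from a theorem on arbitrary convex constraints: if the feasible region contains a point with all coordinates in $[a,b]$, the optimal ratio is $(\sqrt a+\sqrt{1-b})^2/4$. We also let the selection rates vary in a band. Under the 80% rule, the optimal worst-case ratio is $5/16$.

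## 1 Introduction

Submodular functions model diminishing returns. They serve as objectives in data summarization, feature selection and committee selection, and they are often non-monotone because redundant items lower the quality of a selection. When the items represent people, one also wants every group to be represented in proportion to its size.

Yuan and Tang [21] formalized this requirement. Given groups $V_1,\dots,V_m$, they call a set $S$ $(\alpha,\beta)$-fair if $\lfloor\alpha|V_k|\rfloor\le|S\cap V_k|\le\lfloor\beta|V_k|\rfloor$ for every $k$. Arbitrary lower quotas rule out a constant approximation [20]. They showed that proportional quotas on disjoint groups allow one, and observed that the difficulty seems to depend on $\alpha$.

Two questions remain. First, what is the true dependence on $\alpha$? Second, does proportionality still help when gender, race and age are protected together? Their algorithm satisfies the upper quotas and then pads each group with random items. This fails for overlapping groups, since padding one group can overfill another.

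We answer both questions for overlapping groups. The property that matters is that the uniform lottery, which picks each item with probability $\alpha$, meets all proportional quotas in expectation. We determine exactly what ratio one such feasible point guarantees.

### 1.1 Our Contributions

Throughout, let
$$\rho(a,b)=\tfrac14\big(\sqrt a+\sqrt{1-b}\big)^2,\qquad 0\le a\le b\le1 .$$

- **Proportional fairness.** For any fixed number $m\ge2$ of groups and $\alpha=\beta$, the optimal ratio is $\rho(\alpha,\alpha)=\frac14+\frac12\sqrt{\alpha(1-\alpha)}$. If $\alpha\le\frac12\le\beta$, it is $\frac12$, as for the unconstrained problem. All quotas are met exactly (Theorem 3). With arbitrarily many groups the same ratios hold, up to lower-order violations of the quotas (Section 3.3).
- **Arbitrary convex constraints.** We obtain the ratio $\rho(a,b)$ over every convex region containing a point of $[a,b]^n$, and it is optimal for every $0<a\le b<1$ (Theorems 1 and 2). The known ratio $(1-b)/4$ for general convex regions [10,16] is the boundary case $a=0$. For a region containing the center of the cube, the guarantee rises from $1/8$ to $1/2$.
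- **Tolerance bands.** If $\alpha=\kappa\beta$ with $\kappa\in[\frac45,1]$, the best ratio valid for all $\beta$ is $1/(4\kappa)$ (Theorem 4). We also find the optimal ratio for every sufficiently narrow band below $\frac12$ (Theorem 5).

All the algorithms rest on one structural fact (Lemma 5). For a large class of rules that turn marginals into independent selection probabilities, the worst submodular function is the cut function of a single directed arc.

### 1.2 Additional Related Works

For disjoint groups, let $\gamma_0$ be the ratio available under a matroid constraint. The ratios of [21] are $\gamma_0/2$ and $\gamma_0/3$, and the reduction of El Halabi et al. [11,12] gives $(1-\alpha)\gamma_0$. One can take $\gamma_0$ arbitrarily close to $2\sqrt3-3>0.464$ [1], and Chen et al. [8] characterize its optimal value. Our hardness result therefore shows that overlap makes the problem strictly harder when $\alpha=\beta\le0.1$. For a single group, Buchbinder et al. [3] obtain a ratio that reaches $1/2$ at $\alpha=1/2$. Celis et al. [6] treat overlapping groups for monotone utilities.

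For general convex regions, Du [10] obtained $(1-h)/4$, where $h$ is the least $\ell_\infty$-norm of a feasible point. Mualem and Feldman [16] proved this optimal as a function of $h$, and [12] applied it to fairness in expectation. To our knowledge, it is the best earlier guarantee that applies to our problem.

The closest work in technique is that of Aggarwal and Lu [2]. They obtain ratios between $4/9$ and $1/2$ for *down-closed* regions containing a given point of the diagonal. Lower quotas destroy down-closedness, and Theorem 1 shows that their ratios cannot be kept below rate $1/2$.

We use several earlier ideas. The form of our search direction and the comparison of one coordinate at a time come from [2], which builds on double greedy [4]. A similar hybrid argument is used for stochastic orders [18]. The reduction to online linear optimization is from [17]. Averaging the iterate with a fixed feasible point appears in [17,22], with ratio $(1-b)/4$. The hardness proof follows the symmetry method of [13,20], where the directed arc is the basic example. The new ingredients are the potential and processing order in Lemma 5, the resulting single-arc criterion, and the two-group instances that match it.

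## 2 Preliminaries and Problem Statement

Let $V$ be a set of $n$ items, and let $f:2^V\to\mathbb R_+$ be a submodular function given by a value oracle. For a vector $x$, write $x(A)=\sum_{e\in A}x_e$. The *multilinear extension* $F(x)$ is the expected value of $f$ on a set containing each item $e$ independently with probability $x_e$.

A continuously differentiable function $F$ on $[0,1]^V$ is *DR-submodular* if $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$. It is then concave on every segment with comparable endpoints.

The multilinear extension is DR-submodular, and it is convex along each direction $\mathbf 1_i-\mathbf 1_j$ [5]. A *pipage step* takes two fractional coordinates and makes a mean-zero random move along this direction, so that one of them becomes integral. It preserves their sum and does not decrease $F$ in expectation.

The groups $V_1,\dots,V_m$ are arbitrary subsets of $V$. For rational constants $0<\alpha\le\beta<1$, our main problem is the following.

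> **P.0** $\quad\max f(S)$
>
> **subject to:** $\lfloor\alpha|V_k|\rfloor\le|S\cap V_k|\le\lfloor\beta|V_k|\rfloor$ for all $k\in[m]$.

We also consider general integer quotas $\ell_k\le u_k$. A vector $x\in[0,1]^V$ is *$K$-feasible* if $\ell_k-K\le x(V_k)\le u_k+K$ for all $k$. We use the same term for sets. The $0$-feasible vectors form the *quota polytope*. For rational constants $0<a\le b<1$, the general problem is the following.

> **P.1** $\quad\max f(S)$
>
> **subject to:** $\ell_k\le|S\cap V_k|\le u_k$ for all $k\in[m]$,
>
> **given:** a $1$-feasible vector $p\in[a,b]^V$, called the *anchor*.

P.0 is a special case, with anchor $\tau\mathbf 1$ for any $\tau\in[\alpha,\beta]$. A global size constraint is one more group in P.1.

We assume that a feasible set exists and write $OPT$ for the optimal value. A ratio $\rho$ is *attainable* if, for every fixed $\epsilon>0$, a randomized polynomial-time algorithm always returns a feasible set and has expected value at least $(\rho-\epsilon)OPT$. Irrational constants in our algorithms can be replaced by nearby rationals at an arbitrarily small loss.

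We need two known facts.

**Lemma 1.** *Let $F\ge0$ be DR-submodular, let $x,x'\in[0,1]^V$, and let $0<\lambda<1$. If $x'\ge\lambda x$ and $\mathbf 1-x'\ge\lambda(\mathbf 1-x)$, then $F(x')\ge\lambda^2F(x)$.*

*Proof.* Let $y$ be the coordinatewise maximum of $x$ and $x'$. Then $y=\lambda x+(1-\lambda)v$ for some $x\le v\le\mathbf 1$, and $x'=\lambda y+(1-\lambda)v'$ for some $\mathbf 0\le v'\le y$. Concavity and nonnegativity give $F(y)\ge\lambda F(x)$ and $F(x')\ge\lambda F(y)$. $\square$

**Lemma 2** (Cook et al. [9]; see [19, Corollary 17.2a], with zero objective). *Let $A$ be an integer matrix with $d$ columns whose subdeterminants are at most $\Delta$ in absolute value. Suppose that $Ay\le v$ has an integer solution, and that an integer vector $y'$ satisfies $Ay'\le v+K\mathbf 1$ with $K\ge0$. Then $Ay\le v$ has an integer solution with $\|y-y'\|_\infty\le d\Delta(K+2)$.*

We now turn to hardness. Call $\rho$ a *barrier* for a problem if, for every $\epsilon>0$, there is $\gamma>0$ such that the following holds for infinitely many $n$. On some distribution of instances, every algorithm making at most $e^{\gamma n}$ queries has probability at most $e^{-\gamma n}$ of returning a $\gamma n$-feasible set of value above $(\rho+\epsilon)OPT$. A ratio is *optimal* if it is attainable and is a barrier.

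**Lemma 3.** *Fix a rational $\mu\in(0,1)$. Split $V$ into $X,Y,W$ in fixed rational proportions, with $X$ and $Y$ nonempty, and let $\lambda=|X|/|Y|$. Let $V_1=X\cup W$ and $V_2=Y\cup W$, with quotas satisfying $u_1=\mu|X|$ and $\ell_2=(1-\mu)|Y|$. Then*
$$\Gamma(\mu,\lambda)=\frac{\mu(1+\lambda)^2}{4\lambda}$$
*is a barrier under these quotas.*

*Proof.* Choose uniformly random subsets $X_1\subset X$ and $Y_1\subset Y$ of sizes $\mu|X|$ and $\mu|Y|$. Let $X_0=X\setminus X_1$ and $Y_0=Y\setminus Y_1$. For a set $S$ and $k\in\{0,1\}$, define
$$x_k=\frac{|S\cap X_k|}{|X_k|},\qquad y_k=\frac{|Y_k\setminus S|}{|Y_k|},\qquad x=\frac{|S\cap X|}{|X|},\qquad y=\frac{|Y\setminus S|}{|Y|}.$$
Thus $x=\mu x_1+(1-\mu)x_0$, and likewise for $y$. With $d=x_1-x_0$ and $d'=y_1-y_0$, we have
$$Q:=\mu x_1y_1+(1-\mu)x_0y_0=xy+\mu(1-\mu)dd'.$$

Fix a $C^2$ function $\zeta:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For a small $\nu\in(0,1)$, put $R=d^2+d'^2$ and $\omega=\zeta(\nu\ln R)$, with $\omega=0$ at $R=0$. Define
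$$f(S)=(1-\omega)xy+\omega Q+C_0\nu\big(4-(x+1-y)^2\big),$$
where $C_0$ is chosen below. This function is nonnegative.

*Submodularity.* View $f$ as a $C^2$ function of the four selected fractions $x_0,x_1,1-y_0,1-y_1$. It suffices to show that all its second partial derivatives are nonpositive.

The first two terms sum to $xy+\mu(1-\mu)\omega dd'$. The first derivatives of $\omega$ are $O(\nu/\sqrt R)$ and its second derivatives are $O(\nu/R)$. Also $dd'=O(R)$, with first derivatives $O(\sqrt R)$. The Hessian of the first two terms is therefore
$$(1-\omega)\nabla^2(xy)+\omega\nabla^2Q$$
up to an entrywise error $O(\nu)$. Both displayed Hessians are entrywise nonpositive. Every second derivative of the last term of $f$ is at most $-2C_0\nu\min\{\mu,1-\mu\}^2$. A large enough $C_0$, independent of $\nu$, absorbs the error.

*The optimum.* The set $X_1\cup Y_0$ has $u_1$ items in $V_1$ and $\ell_2$ items in $V_2$, so it is feasible. For this set $R=2$, $\omega=1$ and $Q=\mu$. Hence $OPT\ge\mu$.

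*What an algorithm sees.* If $R\le e^{-1/\nu}$, then $f(S)$ equals
$$f_0(S)=xy+C_0\nu\big(4-(x+1-y)^2\big),$$
which does not depend on $X_1$ or $Y_1$. Note that $d=(x_1-x)/(1-\mu)$ and $d'=(y_1-y)/(1-\mu)$. By Hoeffding's inequality for sampling without replacement [14], a fixed $S$ has $R>e^{-1/\nu}$ with probability $e^{-\Omega(n)}$.

Fix the algorithm's coins, run it on $f_0$, and take a union bound over its queries and its output. For small $\gamma$ and large $n$, with probability at least $1-e^{-\gamma n}$ the run on $f$ is the same, and its output has value at most $xy+4C_0\nu$.

If this output is $\gamma n$-feasible, then $|S\cap V_1|-|S\cap V_2|\le u_1-\ell_2+2\gamma n$. Equivalently,
$$x|X|+y|Y|\le\mu(|X|+|Y|)+2\gamma n.$$
The AM–GM inequality gives $xy\le\mu\,\Gamma(\mu,\lambda)+O(\gamma)$. Choosing $\nu$ and then $\gamma$ small enough completes the proof. $\square$

**Theorem 1.** *The following hold with two groups.*

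1. *$\rho(a,b)$ is a barrier for P.1, even with a $0$-feasible anchor. Also, $\rho(\alpha,\alpha)$ is a barrier for P.0 with $\beta=\alpha$.*
2. *If $\alpha\le\beta<\frac12$, a barrier for P.0 is*
$$\sigma(\alpha,\beta)=\inf_{\beta<\mu<1-\alpha}\Gamma\Big(\mu,\ \frac{\beta(1-\alpha-\mu)}{\alpha(\mu-\beta)}\Big).$$

*Proof.* (1) Let $c=1-b$. Passing to complements of sets preserves submodularity and exchanges $a$ with $c$, so assume $a\le c$. Use the exact quotas $\mu|X|$ and $(1-\mu)|Y|$, and let $p$ equal $a$ on $X\cup W$ and $b$ on $Y$.

If $a=c$, take $\mu=a$, $|X|=|Y|$ and $W=\emptyset$. Then $p$ is $0$-feasible and $\Gamma=a=\rho(a,b)$.

If $a<c$, take a rational $\mu\in(a,c)$ and sizes with
$$(\mu-a)|X|=(c-\mu)|Y|=a|W|.$$
Then $p(V_1)=\mu|X|$ and $p(V_2)=(1-\mu)|Y|$. As $\mu\to\sqrt{ac}$, we have $\lambda\to\sqrt{c/a}$ and $\Gamma\to\rho(a,b)$.

When $a=b=\alpha$, the quotas equal $\alpha|V_k|$, so these are instances of P.0.

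(2) Take a rational $\mu\in(\beta,1-\alpha)$ and sizes with $(\mu-\beta)|X|=\beta|W|$ and $(1-\alpha-\mu)|Y|=\alpha|W|$. Then $\beta|V_1|=\mu|X|$ and $\alpha|V_2|=(1-\mu)|Y|$, so Lemma 3 applies. $\square$

## 3 Non-monotone Submodular Maximization with Overlapping Groups

*Warm-up: a single arc.* Our algorithm keeps a feasible vector $q$ and selects each item $e$ with a probability $\phi_e(q_e)$. Suppose that $f(S)=1$ if $i\in S$ and $j\notin S$, and that $f(S)=0$ otherwise. The lottery that picks $\{i\}$ with probability $t$ and $\{j\}$ otherwise has value $t$ and marginals $(t,1-t)$. Selecting independently according to $\phi$ earns $\phi_i(t)(1-\phi_j(1-t))$. Thus condition (R2) below is needed to keep a $\rho$ fraction of the value. We will show that, together with a slope condition, it suffices for every objective.

**Definition 1.** Functions $\phi_e:[0,1]\to[0,1]$, for $e\in V$, form a *$\rho$-rule* if:

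- **(R1)** $\phi_e(t)-\rho t$ is nondecreasing in $t$ for every $e$;
- **(R2)** $\phi_i(t)\big(1-\phi_j(1-t)\big)\ge\rho t$ for all $i,j\in V$, possibly equal, and all $t\in[0,1]$.

We write $\phi(q)=(\phi_e(q_e))_{e\in V}$. The rule has *margin* $\delta$ if all its values lie in $[\delta,1-\delta]$.

**Lemma 4.** *If $p\in[a,b]^V$, the midpoint rule $\phi_e(t)=(p_e+t)/2$ is a $\rho(a,b)$-rule with margin $\min\{a,1-b\}/2$.*

*Proof.* Let $c=1-b$. We have $\rho(a,b)\le(a+c)/2\le1/2$, which gives (R1). For (R2),
$$\phi_i(t)\big(1-\phi_j(1-t)\big)\ge\frac{(a+t)(c+t)}4=\rho(a,b)\,t+\frac{(t-\sqrt{ac})^2}{4}.\tag{1}$$
The margin is immediate. $\square$

### 3.1 The case when the feasible region is convex

Let $F\ge0$ be DR-submodular. Let $P\subseteq[0,1]^V$ be a nonempty compact convex set onto which we can compute Euclidean projections. For a quota polytope, projection is a convex quadratic program.

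> **P.2** $\quad\max F(x)$
>
> **subject to:** $x\in P$.

Fix a $\rho$-rule $\phi$. For each $q\in[0,1]^V$, we define a search direction $g(q)$ as follows.

1. Set $z=\phi(q)$ and $r=z-\rho q$. Let $U=V$ be the set of unprocessed items. For any vector $v$, let $v^U$ agree with $v$ on $U$ and with $z$ outside $U$.
2. Let $i$ minimize and $j$ maximize $r$ over $U$, breaking ties in a fixed way. Choose $e=i$ if $q_i+q_j\le1$, and $e=j$ otherwise.
3. For $v\in[0,1]^V$, define
$$D(v)=\int_0^1\partial_eF\big((1-\xi)v^U+\xi v^{U\setminus\{e\}}\big)\,d\xi,$$
and set $g_e=(1-z_e)D(\mathbf 0)+z_eD(\mathbf 1)$.
4. Remove $e$ from $U$. If $U\ne\emptyset$, return to step 2.

Let $M=\max\{\|\nabla F(\mathbf 0)\|_\infty,\|\nabla F(\mathbf 1)\|_\infty\}$, which bounds every partial derivative of $F$. We assume $M>0$, since otherwise $F$ is constant.

Each $g_e$ is an average of partial derivatives. Sampling one of them gives an unbiased estimate in $[-M,M]$. For a multilinear extension we sample a marginal value of $f$ instead, using two value queries.

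> **Algorithm 1** (fractional solution)
>
> 1. Set $G_0=\mathbf 0$ and $\eta=1/(M\sqrt T)$.
> 2. For $s=1,\dots,T$:
>    - let $q^s$ be the projection of $\eta G_{s-1}$ onto $P$;
>    - sample an unbiased estimate $\hat g^s$ of $g(q^s)$;
>    - set $G_s=G_{s-1}+\hat g^s$.
> 3. Return $z=\phi(q^s)$ for a uniformly random $s\in[T]$.

#### Performance Analysis

The next lemma is the main step.

**Lemma 5.** *For every $\rho$-rule and all $q,o\in[0,1]^V$,*
$$F(\phi(q))\ \ge\ \rho F(o)-\rho\,\langle g(q),\,o-q\rangle .$$

*Proof.* By (R1), $0\le\phi_e(0)\le r_e\le\phi_e(1)-\rho\le1-\rho$ for every $e$. Let $c_\theta$ be the indicator vector of $\{e:r_e>\theta\}$, and define the potential
$$\Phi(U)=\rho F(o^U)+\int_0^{1-\rho}F(c_\theta^U)\,d\theta .$$
Nonnegativity gives $\Phi(V)\ge\rho F(o)$, and we have $\Phi(\emptyset)=F(z)$. It therefore suffices to prove, at each step, that
$$E:=\Phi(U\setminus\{e\})-\Phi(U)+\rho g_e(o_e-q_e)\ge0.\tag{2}$$

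Fix a step, and write $A=D(\mathbf 0)$ and $B=D(\mathbf 1)$. DR-submodularity gives $A\ge D(v)\ge B$ for every $v$. The value $D(v)$ depends only on the restriction of $v$ to $U$, and
$$F(v^{U\setminus\{e\}})-F(v^U)=(z_e-v_e)D(v).$$

For the first term of $\Phi$, write $z_e-o_e=z_e(1-o_e)-o_e(1-z_e)$. This gives
$$(z_e-o_e)D(o)\ge z_e(1-o_e)B-o_e(1-z_e)A=z_eB-o_eg_e.$$
Hence
$$(z_e-o_e)D(o)+g_e(o_e-q_e)\ \ge\ z_e(1-q_e)B-q_e(1-z_e)A.\tag{3}$$

For the integral, consider three ranges of $\theta$.

- If $\theta<r_i$, then $c_\theta$ is $1$ on $U$, and the integrand changes by $-(1-z_e)B$.
- If $\theta\ge r_j$, then $c_\theta$ is $0$ on $U$, and the integrand changes by $z_eA$.
- If $r_i\le\theta<r_j$, then $c_\theta$ is $0$ at $i$ and $1$ at $j$. The change is at least $z_eB$ when $e=i$, and at least $-(1-z_e)A$ when $e=j$.

Combining these bounds with (3) gives $E\ge k_AA+k_BB$. For either choice of $e$, the coefficients satisfy
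$$k_A+k_B=\rho(z_e-q_e)+(1-\rho)z_e-r_e=0.$$
Thus $E\ge k_A(A-B)$. It remains to show that $k_A\ge0$, or equivalently that $k_B\le0$.

*Case 1: $q_i+q_j\le1$, so $e=i$.* The coefficient of $A$ is
$$k_A=z_i(1-\rho-r_j)-\rho q_i(1-z_i).$$
Put $t=q_i$. Since $q_j\le1-t$, (R1) gives $r_j\le\phi_j(1-t)-\rho(1-t)$. By (R2),
$$k_A=z_i(1-\rho-r_j+\rho t)-\rho t\ \ge\ \phi_i(t)\big(1-\phi_j(1-t)\big)-\rho t\ \ge\ 0.$$

*Case 2: $q_i+q_j>1$, so $e=j$.* The coefficient of $B$ is
$$k_B=\rho z_j(1-q_j)-(1-z_j)r_i.$$
Put $t=1-q_j$. Since $q_i>t$, (R1) gives $r_i\ge\phi_i(t)-\rho t$. By (R2),
$$-k_B=(r_i+\rho t)(1-z_j)-\rho t\ \ge\ \phi_i(t)\big(1-\phi_j(1-t)\big)-\rho t\ \ge\ 0.$$

This proves (2). Summing over the $n$ steps proves the lemma. $\square$

The linear term in Lemma 5 vanishes on average, by the standard regret bound for lazy projection [23]. We include its short proof.

**Lemma 6.** *For any distribution of points $o\in[0,1]^V$ with mean $\bar o\in P$, Algorithm 1 satisfies*
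$$\mathbb E F(z)\ge\rho\,\mathbb EF(o)-nM/\sqrt T.$$
*If $F$ is the multilinear extension of $f$, the rule has margin $\delta>0$, and $T\ge n^2/(\epsilon^2\delta^4)$, then $\mathbb EF(z)\ge(1-\epsilon)\rho\,\mathbb EF(o)$.*

*Proof.* Let $\Lambda(G)=\max_{q\in P}\big(\langle G,q\rangle-\|q\|^2/(2\eta)\big)$. For $G=G_{s-1}$ the maximizer is $q^s$. By strong concavity, any $q\in P$ falls short of this maximum by at least $\|q-q^s\|^2/(2\eta)$. Consequently,
$$\Lambda(G_s)\le\Lambda(G_{s-1})+\langle\hat g^s,q^s\rangle+\eta\|\hat g^s\|^2/2.$$
Since $\Lambda(\mathbf 0)\le0$ and $\Lambda(G_T)\ge\langle G_T,\bar o\rangle-n/(2\eta)$, summing gives
$$\sum_{s=1}^T\langle\hat g^s,\bar o-q^s\rangle\le\frac n{2\eta}+\frac{\eta TnM^2}2=nM\sqrt T.$$
The estimates are conditionally unbiased, so the same bound holds in expectation with $g(q^s)$ in place of $\hat g^s$. Averaging Lemma 5 over $o$ and $s$ proves the first claim.

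For a multilinear extension, nonnegativity gives $M\le\max_Sf(S)$. Lemma 1, with $x$ the indicator of a maximizer of $f$, gives $F(z)\ge\delta^2M$. The additive error is thus at most $\epsilon\,\mathbb EF(z)$, and the second claim follows. $\square$

If $p\in P$, the midpoint rule maps $P$ into $P$. Lemmas 4 and 6 now give our result for convex regions.

**Theorem 2.** *Let $0\le a\le b\le1$ and $p\in P\cap[a,b]^V$. With the midpoint rule, Algorithm 1 returns $z\in P$ such that*
$$\mathbb EF(z)\ \ge\ \frac{(\sqrt a+\sqrt{1-b})^2}{4}\,\max_{o\in P}F(o)-\frac{nM}{\sqrt T}.$$
*For a multilinear extension and fixed $0<a\le b<1$, it is a $(\rho(a,b)-\epsilon)$-approximation using polynomially many value queries and projections. This guarantee also holds against the best lottery over sets whose marginals lie in $P$.*

The ratio cannot be improved with polynomially many queries to $f$. In the instances of Theorem 1, all values are $O(OPT)$, and independent rounding of a point of $P$ is $\gamma n$-feasible with probability $1-o(1)$. A better fractional solution would therefore break the barrier.

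### 3.2 The case when the number of groups is fixed

We now meet all quotas exactly. Let $P$ be the quota polytope. A rule *fits* the quotas if it has a constant margin $\delta>0$ and $\phi(q)$ is $1$-feasible for every $q\in P$. The midpoint rule fits P.1.

A *cell* is a maximal nonempty set of items that belong to exactly the same groups. There are at most $2^m$ cells. We guess the optimum on the small cells and correct the rounding errors on the large ones. For $\epsilon\in(0,1)$, define
$$K(N)=2^mm!\,\big(2^m(N+1)+3\big)+1,\qquad N_0=0,\qquad N_{h+1}=\frac{K(N_h)}{\epsilon\delta}.$$

By the pigeonhole principle, for some $h\le2^m$ no cell has size in $(N_h,N_{h+1}]$. Call a cell *small* if its size is at most $N_h$, and *large* otherwise. The union $Z$ of the small cells has at most $2^mN_h$ items, which is a constant. If $Z=V$, we solve the problem by enumeration. Otherwise we run the following algorithm.

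> **Algorithm 2** (exact quotas)
>
> For each $J\subseteq Z$, perform steps 1–4. Return the best set recorded.
>
> 1. Let $F_J$ be the multilinear extension of $S\mapsto f(S\cup J)$ on $V\setminus Z$. Let $P_J$ be the set of $q\in[0,1]^{V\setminus Z}$ with $(q,\mathbf 1_J)\in P$. If $P_J$ is empty, skip $J$. Otherwise run Algorithm 1 on $F_J$ and $P_J$, with $T=\lceil n^2/(\epsilon^2\delta^4)\rceil$, to obtain $z$.
> 2. By enumeration, find an integer $y_C$ for each large cell $C$ such that $|y_C-z(C)|\le K(N_h)$ and
> $$\ell_k\le|J\cap V_k|+\sum_{\text{large }C\subseteq V_k}y_C\le u_k\quad\text{for all }k.\tag{4}$$
> If there are no such integers, skip $J$.
> 3. Obtain $z'$ by adding $(y_C-z(C))/|C|$ to every coordinate in each large cell $C$.
> 4. Apply pipage steps to $z'$ within each large cell until it is the indicator of a set $S$. Record $S\cup J$.

Let $O$ be an optimal set.

**Lemma 7.** *If the rule fits the quotas, every recorded set is feasible, and the guess $J=O\cap Z$ is never skipped.*

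*Proof.* Step 3 changes each coordinate by at most $K(N_h)/N_{h+1}=\epsilon\delta$, so $z'$ lies in the cube. Its sum on $C$ is the integer $y_C$. Step 4 therefore selects exactly $y_C$ items of $C$, and feasibility follows from (4).

Now let $J=O\cap Z$. Then $P_J$ contains the indicator of $O\setminus Z$, and (4) has the integer solution $y_C=|O\cap C|$.

We have $z=\phi(q)$ for some $q\in P_J$. The vector $(z,\mathbf 1_J)$ differs from the $1$-feasible vector $\phi(q,\mathbf 1_J)$ only on $Z$. Hence the integers $\lfloor z(C)\rfloor$ violate (4) by at most
$$1+|Z|+2^m\le2^m(N_h+1)+1.$$
System (4) has at most $2^m$ variables, and its subdeterminants are at most $m!$ in absolute value. Lemma 2 gives an integer solution within $K(N_h)-1$ of $\lfloor z(C)\rfloor$ in every coordinate. Thus step 2 succeeds. $\square$

#### Performance Analysis

**Lemma 8.** *For fixed $m$, if an efficiently computable $\rho$-rule fits the quotas, then $\rho$ is attainable.*

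*Proof.* Consider $J=O\cap Z$. The restriction of a $\rho$-rule to $V\setminus Z$ is a $\rho$-rule, so Lemma 6 gives $\mathbb EF_J(z)\ge(1-\epsilon)\rho\,OPT$.

All coordinates of $z$ lie in $[\delta,1-\delta]$, and $\|z'-z\|_\infty\le\epsilon\delta$. Lemma 1 with $\lambda=1-\epsilon$ gives $F_J(z')\ge(1-\epsilon)^2F_J(z)$. Pipage steps lose nothing in expectation. The output therefore has expected value at least $(1-\epsilon)^3\rho\,OPT$.

The sizes of both enumerations depend only on $m$, $\delta$ and $\epsilon$, so the running time is polynomial. $\square$

This yields our main theorem.

**Theorem 3.** *For every fixed $m\ge2$, the optimal ratio of P.1 is $(\sqrt a+\sqrt{1-b})^2/4$. The optimal ratio of P.0 is*
$$\tfrac14+\tfrac12\sqrt{\alpha(1-\alpha)}\quad\text{if }\alpha=\beta,\qquad\qquad\tfrac12\quad\text{if }\alpha\le\tfrac12\le\beta.$$
*For every $0<\alpha\le\beta<1$, a ratio greater than $1/4$ is attainable for P.0.*

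*Proof.* Attainability follows from Lemmas 4 and 8. For P.0, use the anchor $\tau\mathbf 1$, where $\tau$ is the point of $[\alpha,\beta]$ closest to $\frac12$.

The barriers for P.1 and for $\alpha=\beta$ are given by Theorem 1, repeating a group if $m>2$. For the barrier $\frac12$, let all groups consist of items that do not affect $f$. The problem is then unconstrained, and exceeding $\frac12$ by a constant requires exponentially many queries [13]. $\square$

### 3.3 The case when the number of groups is unbounded

With arbitrarily many overlapping groups, deciding feasibility is NP-hard. Groups of size three with $\alpha=\beta=\frac13$ encode positive 1-in-3 SAT [15]. General quotas on two attributes also encode bipartite perfect matching, where a constant ratio is ruled out under complexity assumptions [7]. So some violation must be allowed in general.

**Corollary 1.** *For P.1 with any number of groups, one can find in polynomial time a random set $S$ with $\mathbb Ef(S)\ge(\rho(a,b)-\epsilon)OPT$ such that, with probability at least $1-1/n$, the quotas of every group $V_k$ are missed by at most $1+\sqrt{|V_k|\ln(2mn)}$.*

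*If the anchor is $0$-feasible and the groups are disjoint, apart from an optional global size constraint, then $S$ can be made always feasible.*

*Proof.* Algorithm 1 with the midpoint rule returns a $1$-feasible vector $z$, and Lemma 6 bounds its value. For the first claim, round $z$ independently and apply Hoeffding's inequality with a union bound.

For the second claim, $z$ is $0$-feasible. Apply pipage steps within each of the disjoint groups until it has at most one fractional coordinate. Then apply them among all remaining fractional coordinates, and round the last one, if any, at random with the correct mean. Each group total and the overall total is rounded to an adjacent integer, so all quotas hold. $\square$

Barriers apply to $\gamma n$-feasible sets, so the ratio in the first claim is also optimal.

## 4 Extension: Incorporating a Tolerance Band

When $\alpha<\beta$, the midpoint rule uses only one rate from the band. We can do better by using both ends. In this section $m\ge2$ is fixed and $\kappa=\alpha/\beta$. For $w\in[0,1]$, define
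$$\phi_w^-(t)=w\alpha+(1-w)t,\qquad\phi_w^+(t)=\kappa w\beta+(1-\kappa w)t .$$
These lines agree at $t=0$, and $\phi_w^-\le\phi_w^+$ on $[0,1]$.

**Lemma 9.** *Let $\phi:[0,1]\to(0,1)$ be efficiently computable, with $\phi_w^-\le\phi\le\phi_w^+$. Suppose that $\phi(t)-\rho t$ is nondecreasing and that*
$$\phi(t)\big(1-\phi(1-t)\big)\ge\rho t\qquad\text{for }0\le t\le\tfrac12.\tag{5}$$
*Then $\rho$ is attainable for P.0.*

*Proof.* For $t\ge\frac12$,
$$\begin{aligned}\phi(t)\big(1-\phi(1-t)\big)&=\phi(1-t)\big(1-\phi(t)\big)+\phi(t)-\phi(1-t)\\&\ge\rho(1-t)+\rho(2t-1)=\rho t.\end{aligned}$$
So using $\phi$ for every item gives a $\rho$-rule. It has margin $\min\{\phi(0),1-\phi(1)\}>0$.

Let $q$ lie in the quota polytope, and let $z=\phi(q)$. The lower line gives $z(V_k)\ge\lfloor\alpha|V_k|\rfloor$, and the upper line gives $z(V_k)\le\beta|V_k|$. Thus the rule fits, and Lemma 8 applies. $\square$

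### 4.1 The case when $\alpha/\beta\ge4/5$

The 80% rule asks that no group's selection rate fall below four fifths of another's. In P.0 it corresponds to $\kappa=4/5$.

**Theorem 4.** *Fix a rational $\kappa\in[\frac45,1]$. The ratio $1/(4\kappa)$ is attainable for P.0 whenever $\alpha=\kappa\beta$, and no larger ratio is attainable for all such pairs. For the 80% rule this ratio is $5/16$.*

*Proof.* Let $w=1/(2\kappa)=\frac12+\eta$, so that $0\le\eta\le\frac18$, and let $\rho=w/2$. Then $\phi_w^+(t)=(\beta+t)/2$ and $\phi_w^-(t)=\phi_w^+(t)-\eta t$. Define
$$\psi(t)=\max\Big\{0,\frac{3t-1}2\Big\},\qquad\phi_0(t)=\frac t2-\eta\psi(t),\qquad\phi(t)=\frac\beta2+\phi_0(t).$$
Since $0\le\psi(t)\le t$, the function $\phi$ lies between the two lines and takes values in $(0,1)$. Its slope is at least $\frac12-\frac{3\eta}2\ge\frac14+\frac\eta2=\rho$.

For $t\le\frac12$, we have $\psi(t)\le t^2$ and
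$$1-\phi_0(1-t)=2\rho+\frac{(1-3\eta)t}2\le1.$$
Therefore
$$\phi_0(t)\big(1-\phi_0(1-t)\big)\ge\rho t+\frac{(1-3\eta)t^2}4-\eta t^2\ge\rho t .$$
Replacing $\phi_0$ by $\phi$ adds $\frac\beta2\big(1-\frac\beta2-\phi_0(t)-\phi_0(1-t)\big)$ to the left side. This is nonnegative because $\phi_0(t)+\phi_0(1-t)\le\frac12$. So (5) holds, and Lemma 9 applies.

For the converse, put $\beta=\mu^2$ in Theorem 1(2) and let $\mu\to0$ through rationals. The second argument $\lambda$ of $\Gamma$ satisfies $\mu\lambda\to1/\kappa$. Hence $\Gamma(\mu,\lambda)\to1/(4\kappa)$. $\square$

### 4.2 The case when $\beta$ is close to $\alpha$

For narrow bands, the barrier of Theorem 1(2) is exact for each pair of rates.

**Theorem 5.** *For every $\alpha\in(0,\frac12)$ there is $\beta_0\in(\alpha,\frac12)$ such that the optimal ratio of P.0 is $\sigma(\alpha,\beta)$ whenever $\alpha\le\beta\le\beta_0$.*

*Proof.* Define
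$$H(w,t)=\frac{\phi_w^+(t)\big(1-\phi_w^-(1-t)\big)}t=\frac{\big(t-\kappa w(t-\beta)\big)\big(t+w(1-\alpha-t)\big)}t .$$
For $w\in[0,1]$, this is convex in $t>0$. For $t\in[\beta,1-\alpha]$, it is concave in $w$. By the minimax theorem it has a saddle point $(w^*,\mu)$ on $[0,1]\times[\beta,1-\alpha]$. Let $\rho=H(w^*,\mu)$.

Put $\mu_0=\sqrt{\alpha(1-\alpha)}\in(\alpha,\frac12)$, and first let $\beta=\alpha$. By the identity in (1), $H(\frac12,\cdot)$ has the unique minimizer $\mu_0$. The strictly concave quadratic $H(\cdot,\mu_0)$ has equal values at $0$ and $1$, so its unique maximizer is $\frac12$. Thus $(\frac12,\mu_0)$ is the only saddle point.

By compactness, $(w^*,\mu)\to(\frac12,\mu_0)$ as $\beta\downarrow\alpha$. For $\beta$ close to $\alpha$ the saddle point is therefore interior. Convexity and concavity then give
$$H(w^*,t)\ge\rho\quad\text{for all }t>0,\tag{6}$$
and
$$\rho=\max_{w\in\mathbb R}H(w,\mu)=\Gamma\Big(\mu,\frac{1-\alpha-\mu}{\kappa(\mu-\beta)}\Big)\ge\sigma(\alpha,\beta).$$

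Fix $\mu_1\in(\mu_0,\frac12)$. Let $\chi$ equal $0$ on $[0,\mu_1]$, equal $1$ on $[1-\mu_1,1]$, and be linear in between. Set
$$\phi=(1-\chi)\phi_{w^*}^++\chi\phi_{w^*}^-.$$
As $\beta\downarrow\alpha$, this function tends uniformly to $(\alpha+t)/2$, its slopes tend uniformly to $\frac12$, and $\rho\to\rho(\alpha,\alpha)<\frac12$. So, for $\beta$ close to $\alpha$, it takes values in $(0,1)$ and $\phi(t)-\rho t$ is nondecreasing.

For $t\le\mu_1$, inequality (5) follows from (6). For $\mu_1\le t\le\frac12$, the slack in (5) tends uniformly to $(t-\mu_0)^2/4$, which is bounded away from zero. Hence Lemma 9 applies for $\beta$ close to $\alpha$, and $\sigma(\alpha,\beta)$ is attainable. It is a barrier by Theorem 1(2). $\square$

## 5 Conclusion

We determined the optimal approximation ratio for non-monotone submodular maximization under strictly proportional quotas on overlapping groups. We also determined it for convex regions containing a point of $[a,b]^n$, for bands containing $1/2$, for narrow bands below $1/2$, and in the worst case under the 80% rule.

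Our results do not give the optimal ratio for a particular wide band lying on one side of $1/2$. They also leave open the full dependence on $\alpha$ when the groups are disjoint.
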